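# Instance-optimal shadow tomography at every precision with multi-copy measurements: An entropic approach

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider estimating the expectation values of $m$ known observables in an unknown $d$-dimensional state to error $\epsilon$, measuring $c$ copies at a time. Chen, Gong and Zhou characterized the sample complexity in $p$-norm through the inverse Fisher information. Their characterization needs $\epsilon$ to be below a threshold and leaves a gap of a factor $c$. For finite $p$, its matching lower bound covers only unbiased estimators of bounded kurtosis.

Our main result is an instance-optimal characterization with no threshold. It holds for all observables, all norms, all estimators and all $c\ge d^2$, including unrestricted measurements. It is tight up to $\mathrm{polylog}(d)$ factors and a constant factor in $\epsilon$. The formula has two terms: the metric entropy of the inverse quantum Fisher ellipsoids, and that of the joint numerical range. The second term can dominate, and we give an instance of complexity $\tilde\Theta(\epsilon^{-2}+\epsilon^{-1}\log m)$.

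For every finite $c$, we also determine the high-precision sample complexity with its exact leading constant. This removes the assumptions on the estimator, the logarithmic gap and the factor $c$ from the earlier theorem.

## 1 Introduction

Shadow tomography [2] asks how many copies of a quantum state are needed to predict a given list of expectation values. Most bounds describe the hardest list of a given length. An experiment, however, comes with a specific list and a specific measure of error, and may be much cheaper than the worst case.

Chen, Gong and Zhou [1] obtained a bound for each individual list by connecting the problem to quantum metrology. Their protocol first locates the state by full tomography and then estimates it locally, so it is optimal only when $\epsilon$ is small enough to pay for the tomography. Their lower bound weakens as the number $c$ of jointly measured copies grows. They leave open the case $c=\mathrm{poly}(d)$, linearly dependent observables, and thresholds that do not decay polynomially in $d$. These problems lead to the following question.

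> *Which property of the observables determines the cost of shadow tomography when the error is not assumed to be small?*

We answer it for measurements on $d^2$ or more copies. Fisher information supplies one of two terms, and the other depends on the global geometry of the observables. The main step is to show that the Holevo bound for this task is attainable up to logarithms. For smaller $c$, we sharpen the theorem of [1] to an asymptotic equality over all estimators.

## 2 Results

### 2.1 The problem

Let $d\ge2$ and $\ell=\ln(2d)$. Let $O_1,\dots,O_m$ be traceless Hermitian operators on $\mathbb C^d$, not all zero and possibly linearly dependent. Write $\theta(\rho)=(\operatorname{tr}O_i\rho)_{i=1}^m$, and fix any norm $\|\cdot\|$ on $\mathbb R^m$.

**Problem 1.** Given $N$ copies of $\rho$, output $\hat\theta$ such that $\|\hat\theta-\theta(\rho)\|\le\epsilon$ with probability at least $0.99$, whatever the state $\rho$.

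A *$c$-copy protocol* divides the copies into blocks of size $c$, the last possibly shorter. Each block is measured with a POVM that may depend on earlier outcomes. Let $N_c(\epsilon)$ be the least $N$ for which such a protocol solves Problem 1. The case $c=\infty$ allows every measurement.

### 2.2 Shadow estimation at every precision

Let $K=\{\theta(\rho):\rho\text{ a state}\}$ be the joint numerical range. For a state $\sigma$, define
$$(\Sigma_\sigma)_{ij}=\operatorname{Re}\operatorname{tr}(\sigma O_iO_j)-\theta_i(\sigma)\theta_j(\sigma),\qquad \mathcal E_\sigma=\{\Sigma_\sigma^{1/2}u:|u|\le1\},$$
where $|\cdot|$ is the Euclidean norm. For full-rank $\sigma$, the matrix $\Sigma_\sigma$ is the inverse quantum Fisher information for $\theta$, with the other parameters treated as nuisance.

Let $H(X,\eta)$ be the natural logarithm of the least number of closed $\|\cdot\|$-balls of radius $\eta$ that cover $X$. Our complexity measure is
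$$\Lambda(\epsilon)=\sup_{\eta\ge\epsilon}\ \max\Big\{\frac{\eta^2}{\epsilon^2}\sup_\sigma H(\mathcal E_\sigma,\eta),\ \ \frac{\eta}{\epsilon}\,H(K,\eta)\Big\}.\tag{2.1}$$
It involves neither tensor powers nor an optimization over measurements.

**Theorem 2.1 (Every precision).** For all observables, every norm, every $\epsilon>0$ and every $d^2\le c\le\infty$,
$$\Omega\big(\Lambda(4\epsilon)/\ell\big)\ \le\ N_c(\epsilon)\ \le\ O\big(\ell^8\Lambda(\epsilon/3)\big).$$
The implied constants are absolute, and the lower bound holds for every $c\ge1$.

The theorem also tells us when a purely metrological formula is valid. Let $\bar m\le\min\{m,d^2-1\}$ be the dimension of $K$ and $\Delta$ its diameter. Let $G=\sup_\sigma\mathbb E\|\Sigma_\sigma^{1/2}g\|$, where $g$ is a standard Gaussian vector.

**Corollary 2.2 (A dimension-free threshold).** There is an absolute constant $a>0$ such that, for $c\ge d^2$ and $\epsilon\le aG^2/(\bar m\Delta)$, we have $N_c(\epsilon)=G^2/\epsilon^2$ up to powers of $\ell$. The condition on $\epsilon$ holds whenever $\epsilon\le a\Delta/(9m)$.

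### 2.3 Few-copy measurements at high precision

Take a Hilbert–Schmidt orthonormal basis $\{P_a\}$ of the traceless Hermitian matrices. Put $\sigma_h=\sigma+\sum_ah_aP_a$ and $W_{ia}=\operatorname{tr}O_iP_a$. For a $c$-copy POVM $M$, let $I(\sigma,M)$ be the Fisher information matrix of measuring $\sigma_h^{\otimes c}$, at $h=0$. Let $q(V)$ be the $0.99$-quantile of $\|V^{1/2}g\|$. Define
$$q_\sigma=\inf_M q\big(W I(\sigma,M)^{-1}W^\top\big),\qquad \Gamma^{(c)}=c\,\sup_{\sigma\succ0}q_\sigma^2,$$
where the infimum is over POVMs with invertible Fisher matrix.

**Theorem 2.3 (Exact leading constant).** There is an absolute constant $C$ with the following property. For every finite $c$ and every $0<\gamma<1$, if $\Gamma^{(c)}/\epsilon^2\ge(cd/\gamma)^C$, then
$$(1-\gamma)\,\Gamma^{(c)}/\epsilon^2\ \le\ N_c(\epsilon)\ \le\ (1+\gamma)\,\Gamma^{(c)}/\epsilon^2 .$$

The quantity $\Gamma_p$ of [1] is $\Gamma^{(1)}$ with $q(V)$ replaced by $\|(\sqrt{V_{ii}})_i\|_p$. For the $p$-norm, standard Gaussian moment bounds give
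$$\Omega(\Gamma_p)\le\Gamma^{(1)}\le O\big(\min\{p,\ln 2m\}\,\Gamma_p\big).$$
So for each fixed finite $p$, the single-copy complexity at high precision is $\Theta(\Gamma_p/\epsilon^2)$ over all estimators.

| | Copies per measurement | Precision | Error | Estimators in the lower bound | Gap |
|---|---|---|---|---|---|
| [1] | any finite $c$ | high | $p$-norm | unbiased, bounded kurtosis (all if $p=\infty$) | $O(c\log 2m)$ |
| Theorem 2.3 | any finite $c$ | high | any norm | all | $1+o(1)$ |
| Theorem 2.1 | $d^2\le c\le\infty$ | any | any norm | all | $\mathrm{polylog}(d)$, and a constant in $\epsilon$ |

## 3 Technical overview

### 3.1 Where the two terms come from

Move a purification of $\sigma$ by a distance $r$. The change in $\theta$ has a linear part in $2r\mathcal E_\sigma$ and a quadratic part in a translate of $r^2K$. One copy of such a state carries $\tilde O(r^2)$ bits of Holevo information. Packing each part gives one term of (2.1) as a lower bound.

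### 3.2 Attaining the Holevo bound

Holevo information need not be accessible to a measurement, so the converse needs an argument. We draw $\rho$ from a prior and measure $\tilde O(\nu)$ copies. We arrange that afterwards *any* $k$ bits of side information share, on average, at most $k/\nu$ of Holevo information with a fresh copy.

The measurement proceeds from large $k$ to small $k$. At each scale, either no $k$-bit label is very informative, or we can measure a label nearly as informative as the best one. In the second case the chain rule leaves little for any further $k$-bit label. The choice is made by a selection measurement whose error is controlled by a variance. This keeps the loss at each of the $J$ scales to a factor $1+1/J$.

We then describe $\theta(\rho)$ by a $k$-bit label. The conditional mean states lie within distance about $\sqrt{k/\nu}$ of the posterior mean, so (2.1) lets us shorten the label to $k/2$ bits. Repeating this leaves one candidate.

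### 3.3 Few-copy measurements

At a well-conditioned state, the scores of all $c$-copy POVMs are uniformly bounded. The local likelihood of any adaptive protocol is therefore nearly Gaussian. Along each transcript, its precision matrix is the Fisher matrix of one randomized POVM. Anderson's inequality then takes the place of the Cramér–Rao bound.

## 4 Outlook

**Small blocks at low precision.** For $c<d^2$, our general characterization covers only high precision. The exponent in Theorem 2.3 is large, and its threshold is more restrictive than that of the single-copy upper bound in [1].

**Logarithms and efficiency.** We have not optimized the powers of $\ell$. The protocol behind Theorem 2.1 uses a minimax argument, and we make no claim about its running time.

## 5 Related works

**Instance-dependent bounds.** The closest work is [1]. Kwon, Lie and Jiang [3] give Fisher-information bounds for maximum likelihood at small error. Chen, Gong and Ye [4] treat subsets of Pauli operators in the $\infty$-norm. The method for Theorem 2.3 is the classical one of Hájek and Le Cam [20], combined with two-step estimation [1, 21]. What we add there is uniformity over adaptive measurements, observables and norms.

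**Worst-case shadow tomography.** For $m$ bounded observables in the $\infty$-norm, the bounds of [2, 5] have been improved to $O(\sqrt{\log d}\,\log m/\epsilon^3)$ [6] and $O(\log^2m/\epsilon^2)$ [7, 8]. Polynomial-time protocols appear in [9]. The rate $O(\log m/\epsilon^2)$ is known for $\epsilon\lesssim1/d$ [10]. These results do not give Theorem 2.1. A general norm involves exponentially many linear functionals, so an extra logarithm in their number is a polynomial loss. Moreover, Section 10 shows that $\log m/\epsilon^2$ itself need not be instance-optimal. For full tomography, the dependence on $c$ is studied in [13, 14], and the collective rate is reached at $c\approx d^2$.

**Borrowed techniques.** Characterizing risk by local metric entropy goes back to Le Cam, Birgé [15], and Yang and Barron [16]. The passage from priors to worst-case states follows [7, 8, 19]. Our selection measurement is a quantum form of the exponential mechanism [17], related to threshold search [5, 6]. We measure its disturbance by the one-copy infidelity to a purification, which is the "energy" of [6]. Conditioning on measurement outcomes to remove correlations is familiar from de Finetti theorems [18]. The estimator in Section 8.4 is a variant of those in [10, 12].

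## 6 Preliminaries

Throughout, $C$ denotes an absolute constant that may change between occurrences.

### 6.1 Basic results in quantum information

Let $\mathcal S_{1/2}$ be the set of states $\rho\succeq\mathbb 1/(2d)$. It is the image of the channel $\mathcal D(\rho)=\rho/2+\mathbb 1/(2d)$, which halves $\theta$. Operators act as the identity on purifying registers. We write $\langle x|O|y\rangle$ for the vector $(\langle x|O_i|y\rangle)_i$.

We use three standard facts about the relative entropy $D$ and related quantities.

- $D(\rho\|\sigma)\ge1-F(\rho,\sigma)$, where $F$ is the largest squared overlap of purifications.
- $\operatorname{tr}\sqrt\rho\sqrt\sigma$ does not decrease under channels.
- (Holevo and Fano.) If a uniform $x\in[M]$ can be decoded from $\omega_x$ with error probability at most $0.02$, then for every state $\omega$,
$$0.8\ln M\le\mathbb E_xD(\omega_x\|\omega).\tag{6.1}$$

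The next lemma uses the distributions of Nussbaum and Szkoła [22]. An inequality of the second kind appears in [23].

**Lemma 6.1.** For $\rho,\sigma\in\mathcal S_{1/2}$,
$$\operatorname{tr}\rho(\ln\rho-\ln\sigma)^2\le3\ell\,D(\rho\|\sigma),\qquad D(\rho\|\sigma)\le6\ell\,\big(1-\operatorname{tr}\sqrt\rho\sqrt\sigma\big).$$

*Proof.* Let $(\lambda_i,e_i)$ and $(\mu_j,f_j)$ be the eigenpairs of $\rho$ and $\sigma$. Draw $(i,j)$ with probability $\mu_j|\langle e_i|f_j\rangle|^2$, and put $x=\ln(\lambda_i/\mu_j)\le\ell$. The quantities $\operatorname{tr}\rho(\ln\rho-\ln\sigma)^2$, $D(\rho\|\sigma)$ and $2-2\operatorname{tr}\sqrt\rho\sqrt\sigma$ are the respective expectations of
$$x^2e^x,\qquad xe^x-e^x+1,\qquad(e^{x/2}-1)^2.$$
These functions vanish at $0$ and are positive elsewhere. The ratios of their consecutive derivatives are $2+x$ and $x/(1-e^{-x/2})$. Both are at most $2+\max\{x,0\}\le3\ell$. Cauchy's mean value theorem gives the same bound for the ratios of the functions. ∎

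**Lemma 6.2.** For any purification $\phi$ of $\sigma$,
$$\mathcal E_\sigma=\{\operatorname{Re}\langle\phi|O|u\rangle:u\perp\phi,\ |u|\le1\}.$$
Moreover, if $D(\rho\|\sigma)\le r^2$, then
$$\theta(\rho)\in X_{\sigma,r}:=\theta(\sigma)+2r\mathcal E_\sigma+r^2\big(K-\theta(\sigma)\big).$$

*Proof.* The vectors $(O_i-\theta_i(\sigma))\phi$ lie in $\phi^\perp$, and their real Gram matrix is $\Sigma_\sigma$. This gives the first claim.

For the second, choose purifications $\phi$ of $\sigma$ and $\sqrt{1-s^2}\,\phi+su$ of $\rho$, with $u\perp\phi$ a unit vector and $0\le s\le r$. Then
$$\theta(\rho)-\theta(\sigma)=2s\sqrt{1-s^2}\operatorname{Re}\langle\phi|O|u\rangle+s^2\big(\langle u|O|u\rangle-\theta(\sigma)\big).$$
Both $\mathcal E_\sigma$ and $K-\theta(\sigma)$ are convex and contain $0$, so the claim follows. ∎

### 6.2 Gaussian vectors and covering numbers

By Anderson's inequality, if $V\preceq V'$, then $\|V^{1/2}g\|$ is stochastically at most $\|x+V'^{1/2}g\|$ for each fixed $x$.

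The S-inequality [24] compares a symmetric convex set with a symmetric strip of the same Gaussian measure. After dilation by $t\ge1$ the set has at least the measure of the strip, and for $t\le1$ at most that measure. Hence there is an absolute $\kappa>0$ such that, for $V\ne0$ and $0<\gamma<1$,
$$\begin{aligned}\Pr\big[\|V^{1/2}g\|\le(1-\gamma)q(V)\big]&\le0.99-\kappa\gamma,\\ \Pr\big[\|V^{1/2}g\|\le(1+\gamma)q(V)\big]&\ge0.99+\kappa\gamma.\end{aligned}\tag{6.2}$$

Let $U\subset\mathbb R^k$ be a symmetric convex body with polar $U^\circ$, and let $B$ be the Euclidean unit ball. Let $\mathcal N(X,Y)$ be the least number of translates of $Y$ covering $X$. We use the dual Sudakov inequality [26], the entropy duality theorem [25], and Dudley's bound [26] stopped at scale $\eta_0$:
$$\eta^2\ln\mathcal N(B,\eta U)\le C(\mathbb E\|g\|_U)^2,\qquad \ln\mathcal N(U^\circ,\eta B)\le C\ln\mathcal N(B,\eta U/C),$$
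$$\mathbb E\|g\|_U\le C\eta_0\sqrt k+C\int_{\eta_0}^\infty\sqrt{\ln\mathcal N(U^\circ,\eta B)}\,d\eta .$$

**Lemma 6.3.**

(a) $\Delta/3\le G\le\Delta\sqrt{\bar m}$.

(b) $\Lambda(\epsilon)\le C\big(G^2/\epsilon^2+\bar m\Delta/\epsilon\big)$.

(c) $G^2/\epsilon^2\le C\big(\bar m+\ell^2\Lambda(\epsilon)\big)$.

*Proof.* (a) The maximum over $\sigma$ of $(\alpha^\top\Sigma_\sigma\alpha)^{1/2}$ is half the spectral width of $\sum_i\alpha_iO_i$. The largest such width over the dual unit ball is $\Delta$. Thus $G\ge\sqrt{2/\pi}\,\Delta/2$, and each $\mathcal E_\sigma$ lies in the ball of radius $\Delta/2$. The upper bound follows because $\Sigma_\sigma$ has rank at most $\bar m$.

For the other parts, write a nonzero $\Sigma_\sigma$ as $RR^\top$ with $R:\mathbb R^k\to\mathbb R^m$ injective. Put $U=\{u:\|Ru\|\le1\}$.

(b) Dual Sudakov gives $\eta^2H(\mathcal E_\sigma,\eta)\le CG^2$. Volume comparison gives $H(K,\eta)\le\bar m\ln(1+2\Delta/\eta)\le2\bar m\Delta/\eta$.

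(c) The centers of a cover can be moved into $\mathcal E_\sigma$ at the cost of doubling the radius. So for $\eta\ge C\epsilon$, duality gives
$$\ln\mathcal N(U^\circ,\eta B)\le CH(\mathcal E_\sigma,\eta/C)=O\big(\epsilon^2\Lambda(\epsilon)/\eta^2\big).$$
The left side vanishes for $\eta\ge\Delta$. Apply Dudley's bound with $\eta_0=C'\epsilon+G/(C'\sqrt{\bar m})$ for a large constant $C'$. By (a), $\ln(\Delta/\eta_0)\le C\ell$. Taking the supremum over $\sigma$ gives
$$G\le G/2+C\epsilon\sqrt{\bar m}+C\epsilon\ell\sqrt{\Lambda(\epsilon)}.\qquad∎$$

### 6.3 Quantum metrology

This subsection is used only for Theorem 2.3. Put $n=d^2-1$, $A=cd/\gamma$ and $Q=\sup_\sigma q_\sigma$. It suffices to prove that theorem with $1\pm O(\gamma)$, for $\gamma$ below a small absolute constant. Its hypothesis lets us assume that $Q^2/\epsilon^2$ exceeds any fixed power of $A$.

If a POVM is chosen at random and the choice is recorded, the Fisher matrices average. Let $M^0$ choose a uniform $a\in[n]$ and measure $(\mathbb 1\pm P_a)/2$ on one copy. Then $I(\sigma,M^0)\succeq\mathbb 1/n$, so $Q$ is finite.

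Suppose that $\sigma\succeq(\gamma/d)\mathbb 1$ and $A|h|\le1/4$. For any $c$-copy POVM, the outcome density $p_h$ under $\sigma_h^{\otimes c}$ satisfies
$$p_h(x)/p_0(x)=1+s(x)\cdot h+w(x),\qquad|s(x)|\le A,\quad|w(x)|\le A^2|h|^2.\tag{6.3}$$
To see this, put $X=\sigma^{-1/2}(\sigma_h-\sigma)\sigma^{-1/2}$, so that $\|X\|_{\rm op}\le A|h|/c$. The ratio is the expectation of $(\mathbb 1+X)^{\otimes c}$ in a state that does not depend on $h$. Expanding the tensor power gives (6.3). Under $p_0$, both $s$ and $w$ have mean zero, and $s$ has covariance $I(\sigma,M)$.

## 7 Lower bounds for arbitrary estimators

### 7.1 Every precision

*Proof of the lower bound in Theorem 2.1.* Suppose that $N$ copies solve Problem 1, and fix $\eta\ge4\epsilon$. A maximal subset of a set $X$ with pairwise distances above $\eta$ has at least $e^{H(X,\eta)}$ points.

Take such a subset $\{\theta(\tau_x)\}$ of $K$. Set $\lambda=2\epsilon/\eta$ and $\rho_x=\lambda\tau_x+(1-\lambda)\mathbb 1/d$. The vectors $\theta(\rho_x)$ are more than $2\epsilon$ apart, so the protocol decodes $x$. Convexity gives $D(\rho_x\|\mathbb 1/d)\le\lambda\ell$. By (6.1),
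$$0.8\,H(K,\eta)\le2N\ell\,\epsilon/\eta .$$

Next take such a subset $\{v_x\}$ of $\mathcal E_\sigma$. By Lemma 6.2, $v_x=\operatorname{Re}\langle\phi|O|u_x\rangle$ with $u_x\perp\phi$. We make $u_x$ a unit vector by adding a component on a new level of the purifying register, which does not change $v_x$.

Choose $\varphi\in(0,\pi/4]$ with $\sin2\varphi=4\epsilon/\eta$. Obtain $\rho_x^\pm$ from the vector $\cos\varphi\,\phi\pm\sin\varphi\,u_x$ by tracing out the purifying register and applying $\mathcal D$. The quadratic terms cancel in the difference:
$$\theta(\rho_x^+)-\theta(\rho_x^-)=(4\epsilon/\eta)\,v_x.$$
These differences are more than $4\epsilon$ apart. Running the protocol on both states therefore decodes $x$ with probability at least $0.98$.

Lemma 6.1 and the monotonicity of $\operatorname{tr}\sqrt\rho\sqrt\sigma$ give
$$D(\rho^\pm_x\|\mathcal D(\sigma))\le6\ell\sin^2\varphi\le48\ell\,\epsilon^2/\eta^2.$$
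By (6.1), $0.8\,H(\mathcal E_\sigma,\eta)\le96N\ell\,\epsilon^2/\eta^2$. Together the two bounds give $\Lambda(4\epsilon)=O(N\ell)$. ∎

### 7.2 Few-copy measurements

*Proof of the lower bound in Theorem 2.3.*

**Step 1: A well-conditioned reference state.** Pick $\sigma'$ with $q_{\sigma'}\ge(1-\gamma)Q$, and let $\sigma=(1-\gamma)\sigma'+\gamma\mathbb 1/d$. Depolarizing each copy in this way and then applying $M$ defines a POVM whose Fisher matrix at $\sigma'$ is $(1-\gamma)^2I(\sigma,M)$. Hence $q_\sigma\ge(1-\gamma)^2Q$.

It suffices to rule out a protocol with $T=\lfloor(1-\gamma)^4q_\sigma^2/\epsilon^2\rfloor$ full rounds. Suppose that one exists.

**Step 2: A Gaussian likelihood.** Let $\mu=N(0,(n/\gamma)\mathbb 1)$ on $\mathbb R^n$, and let $\mathcal B=\{u:|u|\le A^9\}$. For $u\in\mathcal B$, let $\mathbb P_u$ be the law of the transcript under $\sigma_h$ with $h=u/\sqrt T$. The transcript includes the protocol's internal randomness.

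Let $s_t$, $w_t$ and $I_t$ be the score, the remainder in (6.3) and the Fisher matrix in round $t$. Define
$$S=\frac1{\sqrt T}\sum_ts_t,\qquad\bar I=\frac1T\sum_tI_t,\qquad L_u=\frac{d\mathbb P_u}{d\mathbb P_0},\qquad\tilde L_u=e^{S\cdot u-u^\top\bar Iu/2}.$$
Put $\zeta=A|h|\le A^{10}/\sqrt T$. By (6.3), round $t$ contributes
$$w_t-\tfrac12\big((s_t\cdot h)^2-h^\top I_th\big)+O(\zeta^3)$$
to $\ln(L_u/\tilde L_u)$. The explicit terms are $O(\zeta^2)$ and are conditionally centered under $\mathbb P_0$. Their conditional mean under $\mathbb P_u$ is therefore $O(\zeta^3)$. The Azuma–Hoeffding inequality gives
$$\mathbb E_0|L_u-\tilde L_u|=\mathbb E_u|1-\tilde L_u/L_u|=O(\sqrt T\zeta^2+T\zeta^3)=O(\gamma^2).\tag{7.1}$$

**Step 3: Truncation.** Let $E$ be the event $|S|\le A^6$. Separating the martingale part of $S$ from its drift gives $\mathbb E_u|S|\le A+2A^2|u|$. Also $\int|u|\,d\mu\le A^2$. By Markov's inequality,
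$$\int_{\mathcal B}\mathbb P_u(E^c)\,d\mu=O(\gamma^2).\tag{7.2}$$
For $u\notin\mathcal B$ we have $A^6|u|\le\gamma|u|^2/(4n)-A^{16}/8$. Thus, on $E$,
$$\int_{\mathcal B^c}(1+\tilde L_u)\,d\mu\le2\cdot2^{n/2}e^{-A^{16}/8}\le\gamma^2.\tag{7.3}$$

**Step 4: Anderson's inequality on each transcript.** Fix a transcript. The measure $\tilde L_u\,\mu(du)$ is proportional to a Gaussian with precision matrix $\Pi=\bar I+(\gamma/n)\mathbb 1$. A mixture $M'$ of $M^0$ and the POVMs used on this transcript satisfies $\Pi\preceq(1+\gamma)I(\sigma,M')$. Hence
$$q(W\Pi^{-1}W^\top)\ge(1-\gamma)q_\sigma\ge\epsilon\sqrt T/(1-\gamma).$$
By Anderson's inequality and (6.2), the set of $u$ with $\|\hat\theta-\theta(\sigma)-Wu/\sqrt T\|\le\epsilon$ carries at most a fraction $0.99-\kappa\gamma$ of this measure.

Now integrate the protocol's success probability over $\mathcal B$ and use (7.1)–(7.3):
$$0.99-O(\gamma^2)\le(0.99-\kappa\gamma)\,\mathbb E_0\Big[\mathbf 1_E\int\tilde L_u\,d\mu\Big]\le0.99-\kappa\gamma+O(\gamma^2).$$
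This is impossible for small $\gamma$. ∎

## 8 Optimal estimator at every precision

### 8.1 Selecting a large expectation value

**Lemma 8.1.** Let $L_1,\dots,L_M$ be Hermitian, and let $\beta>0$ satisfy $\beta\|L_z\|_{\rm op}\le1/2$ for all $z$. For each $n\ge1$ there is a POVM on $n$ copies whose outcome $Y\in[M]$ satisfies, for every $\rho$,
$$\mathbb E\big[\operatorname{tr}\rho L_Y+4\beta\operatorname{tr}\rho L_Y^2\big]\ge\max_z\operatorname{tr}\rho L_z-\frac{\ln M}{\beta n}.$$

*Proof.* Define
$$A_z=(e^{\beta L_z})^{\otimes n},\qquad S=\sum_zA_z,\qquad M_z=\int_0^\infty e^{-tS/2}A_ze^{-tS/2}\,dt.$$
The $M_z$ are positive and sum to the identity.

For the analysis, purify $\rho$ to $\psi$, and put $P=|\psi\rangle\langle\psi|$ and $\Psi=P^{\otimes n}$. The positive operator $\Omega=\int_0^\infty e^{-tS/2}\Psi e^{-tS/2}dt$ satisfies
$$\tfrac12(S\Omega+\Omega S)=\Psi.\tag{8.1}$$
Outcome $z$ has probability $p_z=\operatorname{tr}\Omega A_z>0$. The state $\omega_z=A_z^{1/2}\Omega A_z^{1/2}/p_z$ is invariant under permutations of the purified copies. Let $\tau_z$ be its marginal on one purified copy.

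**Step 1: The selected observable is large on $\tau_Y$.** Operator convexity of $x\ln x$, followed by (8.1), gives
$$\beta n\,\mathbb E\operatorname{tr}\tau_YL_Y=\sum_z\operatorname{tr}(\Omega A_z\ln A_z)\ge\operatorname{tr}\big(\Omega S\ln(S/M)\big)=\operatorname{tr}(\Psi\ln S)-\ln M.$$
Operator monotonicity gives $\ln S\succeq\ln A_z$ for each $z$. Hence
$$\mathbb E\operatorname{tr}\tau_YL_Y\ge\max_z\operatorname{tr}\rho L_z-\frac{\ln M}{\beta n}.\tag{8.2}$$

**Step 2: $\tau_Y$ is close to $\psi$.** Define
$$X_z=\tfrac\beta2(L_z-\operatorname{tr}\rho L_z),\qquad x_z=|X_z\psi|,\qquad\delta_z=1-\langle\psi|\tau_z|\psi\rangle.$$
Then $\|X_z\|_{\rm op}\le1/2$ and $X_z\psi\perp\psi$. Let $P_1$ be $P$ acting on the first copy. Taking the trace of (8.1) against $P_1$ yields
$$1=\sum_z\operatorname{Re}\operatorname{tr}(\Omega A_zP_1)=\sum_zp_z\operatorname{Re}\operatorname{tr}\big(\omega_zA_z^{1/2}P_1A_z^{-1/2}\big)=\mathbb E\operatorname{Re}\langle e^{-X_Y}\psi|\tau_Y|e^{X_Y}\psi\rangle.$$
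Let $a_z=\cosh(X_z)\psi$ and $b_z=\sinh(X_z)\psi$. The real part on the right equals $\langle a_z|\tau_z|a_z\rangle-\langle b_z|\tau_z|b_z\rangle$. Therefore $\mathbb E\langle a_Y|\tau_Y|a_Y\rangle\ge1$.

Drop the index, and write $a=\alpha\psi+w$ with $w\perp\psi$. Scalar bounds on $[-1/2,1/2]$ give
$$1\le\alpha\le1.13,\qquad|w|\le|(\cosh X-1)\psi|\le0.26\,x,\qquad|a|^2=1+|b|^2\le1+1.1\,x^2.$$
For every $v\perp\psi$, Cauchy–Schwarz gives $|\langle\psi|\tau|v\rangle|\le\sqrt\delta\,|v|$. Thus
$$\langle a|\tau|a\rangle\le\alpha^2(1-\delta)+2\alpha|w|\sqrt\delta+|w|^2\le|a|^2-\delta+x\sqrt\delta\le1+2x^2-\delta/2.$$
Averaging over $Y$ gives $\mathbb E\delta_Y\le4\,\mathbb Ex_Y^2$.

**Step 3: Returning to $\rho$.** Since $PXP=0$, the block decomposition of $X$ with respect to $P$ gives
$$\operatorname{tr}\tau X\le2x\sqrt\delta+\delta/2\le x^2+\tfrac32\delta.$$
So $\mathbb E\operatorname{tr}\tau_YX_Y\le7\,\mathbb Ex_Y^2\le\frac74\beta^2\,\mathbb E\operatorname{tr}\rho L_Y^2$. Equivalently,
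$$\mathbb E\operatorname{tr}\tau_YL_Y\le\mathbb E\big[\operatorname{tr}\rho L_Y+\tfrac72\beta\operatorname{tr}\rho L_Y^2\big].$$
Combining this with (8.2) proves the lemma. ∎

### 8.2 Removing the information in short labels

In Sections 8.2 and 8.3, a *prior* $\pi$ is a finitely supported distribution on $\mathcal S_{1/2}$. A *$k$-bit label* is a random variable $Z$ that is jointly distributed with $\rho\sim\pi$ and takes at most $2^k$ values. Write $\pi_Z$ for the posterior and $\rho_Z=\mathbb E[\rho\mid Z]$. Define
$$\chi(Z)=\mathbb E\,D(\rho_Z\|\mathbb E\rho),\qquad\chi_k(\pi)=\max_{k\text{-bit }Z}\chi(Z)\le\ell.$$
The maximum exists by compactness.

The quantity $\chi(Z)$ is the expected drop in the von Neumann entropy of the mean state, so it adds along successive conditionings. Appending an optimal label for $\pi_Y$ to a $j$-bit label $Y$ therefore shows that
$$\chi(Y)+\mathbb E\,\chi_k(\pi_Y)\le\chi_{j+k}(\pi).\tag{8.3}$$

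**Lemma 8.2.** Let $k,n\ge1$ and $0<\gamma\le1$. For every prior there is a measurement on $n$ copies whose outcome $Y$ is a $k$-bit label with
$$\mathbb E\,\chi_k(\pi_Y)\le\frac{1+\gamma}2\,\chi_{2k}(\pi)+\frac{12\ell k}{\gamma n}.$$

*Proof.* Let $Z$ attain $\chi_k(\pi)$. Put $\sigma=\mathbb E\rho$, $\xi_z=\mathbb E[\rho\mid Z=z]$ and $L_z=\ln\xi_z-\ln\sigma$. Both logarithms have spectrum in $[-\ell,0]$, so $\|L_z\|_{\rm op}\le\ell$.

Apply Lemma 8.1 with $\beta=\gamma/(24\ell)$. Let $Y$ be the outcome, and put $R=\mathbb E\,D(\rho_Y\|\xi_Y)$. Averaging over both the prior and the outcome,
$$\mathbb E\max_z\operatorname{tr}\rho L_z\ge\mathbb E\operatorname{tr}\rho L_Z=\chi_k(\pi),\qquad\mathbb E\operatorname{tr}\rho L_Y=\chi(Y)-R.$$
Write $L_Y=(\ln\rho_Y-\ln\sigma)-(\ln\rho_Y-\ln\xi_Y)$. Lemma 6.1 and $(X-X')^2\preceq2X^2+2X'^2$ give
$$\mathbb E\operatorname{tr}\rho L_Y^2=\mathbb E\operatorname{tr}\rho_YL_Y^2\le6\ell\,(\chi(Y)+R).$$
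Substitute these into Lemma 8.1 and discard the term $-(1-\gamma)R\le0$:
$$(1+\gamma)\chi(Y)\ge\chi_k(\pi)-\frac{24\ell k}{\gamma n}.$$
By (8.3), it follows that
$$\chi_k(\pi)+(1+\gamma)\,\mathbb E\chi_k(\pi_Y)\le(1+\gamma)\chi_{2k}(\pi)+\frac{24\ell k}{\gamma n}.$$
So one of $\mathbb E\chi_k(\pi_Y)$ and $\chi_k(\pi)$ is at most half the right side. In the first case use this measurement. In the second use the trivial one. ∎

**Theorem 8.3.** For every prior and every $\nu\ge1$, there is a measurement on $O(\nu\ell\ln^4(2\nu\ell))$ copies whose outcome $Y$ satisfies
$$\mathbb E\,\chi_k(\pi_Y)\le k/\nu\qquad\text{for all }k=1,2,4,8,\dots$$

*Proof.* Set
$$J=\lceil\log_2(6\nu\ell)\rceil,\qquad\gamma=1/J,\qquad n=\lceil72\nu\ell J^3\rceil,\qquad k_j=(j+1)2^j.$$
Start from $\pi^J=\pi$. For $j=J-1,\dots,0$, apply Lemma 8.2 to $\pi^{j+1}$ with $k=k_j$ and $n$ fresh copies, and call the resulting posterior $\pi^j$. This uses $Jn$ copies. Let $Y$ be the whole transcript, so that $\pi_Y=\pi^0$.

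Put $b_j=2^{-j}\,\mathbb E\chi_{k_j}(\pi^j)$. Since $2k_j\le k_{j+1}$,
$$b_J\le\frac1{6\nu},\qquad b_j\le\Big(1+\frac1J\Big)b_{j+1}+\frac1{6\nu J}.$$
Hence $b_j\le e/(3\nu)\le1/\nu$ for all $j$.

The outcomes observed after $\pi^j$ form a label of at most $\sum_{i<j}k_i\le j2^j$ bits. Applying (8.3) to $\pi^j$ gives
$$\mathbb E\chi_{2^j}(\pi^0)\le\mathbb E\chi_{k_j}(\pi^j)\le2^j/\nu\qquad(j\le J).$$
For $j>J$ the claim follows from $\chi_k\le\ell$. ∎

### 8.3 Conversion from information to estimation error

**Proposition 8.4.** With $\Lambda=\Lambda(\epsilon)$, we have $N_\infty(3\epsilon)=O\big(\Lambda\ell\ln^7(2+\Lambda\ell)\big)$.

*Proof.* If $\Lambda=0$, one ball of radius $\epsilon$ covers $K$ and no copies are needed. Otherwise $\Lambda\ge\ln2$. Choose the integer $s\ge1$ with $2\Lambda\le2^s<4\Lambda$, and set
$$t=\frac1{16s},\qquad\nu=\frac{4000\,s\Lambda}{t^2},\qquad r_i^2=\frac{2^it^2}{20\Lambda}\quad(1\le i\le s).$$
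Fix a prior, and let $Y$ be the outcome of the measurement in Theorem 8.3. It uses the stated number of copies.

**Step 1: Small neighborhoods have small covers.** Since $r_i\le t/2$, definition (2.1) gives, for every $\sigma$,
$$H(2r_i\mathcal E_\sigma,t\epsilon)\le4r_i^2\Lambda/t^2,\qquad H(r_i^2K,t\epsilon)\le r_i^2\Lambda/t.$$
So the set $X_{\sigma,r_i}$ of Lemma 6.2 has a cover by balls of radius $2t\epsilon$ whose size is at most
$$\exp(5r_i^2\Lambda/t^2)=\exp(2^{i-2})<2^{2^{i-1}}.$$
Fix one such cover for each $\sigma$ and $i$.

**Step 2: Shortening the label.** We define variables $Z_s,\dots,Z_0$. Given $Y$, the variable $Z_i$ will take fewer than $2^{2^i}$ values apart from a failure symbol $\bot$. It is thus a $2^i$-bit label for $\pi_Y$.

The vector $\theta(\rho)$ lies in $K/2$, which has a cover by at most $e^\Lambda<2^{2^s}$ balls of radius $\epsilon/2$. Let $Z_s$ be the index of the first ball that contains it. Write $\rho_i=\mathbb E[\rho\mid Y,Z_i]$. Balls are convex, so
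$$\|\theta(\rho)-\theta(\rho_s)\|\le\epsilon.$$

Given $Z_i$, set $Z_{i-1}=\bot$ if $Z_i=\bot$ or $D(\rho_i\|\rho_Y)>r_i^2$. Otherwise $\theta(\rho_i)\in X_{\rho_Y,r_i}$ by Lemma 6.2, and we let $Z_{i-1}$ be the index of the first ball from Step 1 that contains $\theta(\rho_i)$.

The variable $Z_{i-1}$ is a function of $(Y,Z_i)$, so $\rho_{i-1}=\mathbb E[\rho_i\mid Y,Z_{i-1}]$. When $Z_{i-1}\ne\bot$, the vector $\theta(\rho_{i-1})$ is therefore an average of points in that same ball. Hence
$$\|\theta(\rho_i)-\theta(\rho_{i-1})\|\le4t\epsilon.$$

By Theorem 8.3 and Markov's inequality, step $i$ creates a failure with probability at most $2^i/(\nu r_i^2)=1/(200s)$. So with probability at least $0.995$, we have $Z_0\ne\bot$ and
$$\|\theta(\rho)-\theta(\rho_0)\|\le\epsilon+4st\epsilon=5\epsilon/4.$$
Given $Y$, the label $Z_0$ has at most one value other than $\bot$. The corresponding vector $\theta(\rho_0)$ is a function of $Y$ alone, and we output it. If there is no such value, we output $0$.

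**Step 3: Removing the prior.** Fix a finite set $\mathcal F\subset\mathcal S_{1/2}$. The vectors of success probabilities achievable on $\mathcal F$ form a convex set, and Step 2 applies to every prior on $\mathcal F$. The minimax theorem gives one measurement that has error at most $5\epsilon/4$ with probability at least $0.994$ on every state of $\mathcal F$.

The number of copies does not depend on $\mathcal F$. Taking $\mathcal F$ to be a sufficiently fine trace-norm net gives error at most $3\epsilon/2$ with probability $0.99$ on all of $\mathcal S_{1/2}$. Apply this measurement to copies of $\mathcal D(\rho)$ and double its output. ∎

### 8.4 Blocks of $d^2$ copies

**Proposition 8.5.** For $c\ge d^2$, we have $N_c(\epsilon)=O(d^2+G^2/\epsilon^2)$.

*Proof.* Use $T$ groups of $b=d^2$ copies. Packing them into blocks of size $c$ wastes at most a factor of two.

The random purification channel [10, 11] maps $\rho^{\otimes b}$ to $\mathbb E\,|\psi\rangle\langle\psi|^{\otimes b}$, where $\psi\in\mathbb C^d\otimes\mathbb C^d$ is a random purification of $\rho$. Apply it to each group. Then measure the POVM on the symmetric subspace whose density is $|w\rangle\langle w|^{\otimes b}/b!$ with respect to the standard complex Gaussian measure. Output
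$$\hat\theta=\frac1{bT}\sum_t\langle w_t|O|w_t\rangle.$$

Condition on the purifications $\psi_t$. The outcome density is $|\langle w|\psi_t\rangle|^{2b}/b!$, so $w_t=a_t\psi_t+y_t$. Here $|a_t|^2$ has the Gamma distribution with mean and variance $b+1$, and $y_t$ is an independent standard complex Gaussian on $\psi_t^\perp$.

Write $\theta=\theta(\rho)$. Tracelessness gives $\mathbb E\langle y_t|O|y_t\rangle=-\theta$, and
$$bT(\hat\theta-\theta)=\sum_t(|a_t|^2-b-1)\theta+2\sum_t\operatorname{Re}\langle a_t\psi_t|O|y_t\rangle+\sum_t\big(\langle y_t|O|y_t\rangle+\theta\big).\tag{8.4}$$
Since $0\in K$, every point of $K$ has norm at most $\Delta\le3G$. The first sum therefore has expected norm $O(G\sqrt{bT})$.

Now take fixed vectors $x_t$ with $v=\sum_t|x_t|^2>0$, and let $\sigma$ be the reduced state of $v^{-1}\sum_t|x_t\rangle\langle x_t|$. The Gaussian vector $\sum_t\operatorname{Re}\langle x_t|O|y_t\rangle$ has covariance at most $\frac v2\big(\Sigma_\sigma+\theta(\sigma)\theta(\sigma)^\top\big)$. By Anderson's inequality,
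$$\mathbb E\Big\|\sum_t\operatorname{Re}\langle x_t|O|y_t\rangle\Big\|\le3G\sqrt v.\tag{8.5}$$
Taking $x_t=a_t\psi_t$ bounds the second sum in (8.4) by $O(G\sqrt{bT})$ in expectation.

For the third sum, Jensen's inequality lets us replace $\theta$ by $-\langle y_t'|O|y_t'\rangle$, where $y_t'$ is an independent copy of $y_t$. We have
$$\langle y|O|y\rangle-\langle y'|O|y'\rangle=2\operatorname{Re}\Big\langle\tfrac{y+y'}{\sqrt2}\Big|O\Big|\tfrac{y-y'}{\sqrt2}\Big\rangle.$$
The two vectors on the right are independent standard Gaussians on $\psi_t^\perp$, so (8.5) again gives $O(G\sqrt{bT})$.

Thus $\mathbb E\|\hat\theta-\theta\|=O(G/\sqrt{bT})$, and Markov's inequality finishes the proof. ∎

### 8.5 Sample complexity and threshold

*Proof of the upper bound in Theorem 2.1.* Let $\Lambda=\Lambda(\epsilon/3)$. If $\Lambda\le d^2$, Proposition 8.4 uses at most $C_1\ell^8\Lambda$ copies, for an absolute constant $C_1\ge1$. So if $C_1\ell^8\Lambda\le d^2$, that protocol fits in one block.

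Otherwise $d^2<C_1\ell^8\Lambda$. Since $\Lambda(\cdot)$ is nonincreasing, Proposition 8.5 and Lemma 6.3(c) give
$$N_c(\epsilon)=O\big(d^2+\ell^2\Lambda(\epsilon)\big)=O(\ell^8\Lambda).\qquad∎$$

*Proof of Corollary 2.2.* Under the hypothesis, Lemma 6.3(b) gives $\Lambda(\epsilon/3)=O(G^2/\epsilon^2)$. By Lemma 6.3(a), $G^2/\epsilon^2\ge\bar m/a^2$. For small $a$, Lemma 6.3(c) then gives $\Lambda(4\epsilon)=\Omega(G^2/(\epsilon\ell)^2)$. Now apply Theorem 2.1. The last claim follows from $G\ge\Delta/3$. ∎

## 9 Optimal few-copy estimator at high precision

*Proof of the upper bound in Theorem 2.3.* We use the notation of Section 6.3. Put $T=\lceil(1+10\gamma)^2Q^2/\epsilon^2\rceil$, and depolarize every copy to $\rho'=(1-2\gamma)\rho+2\gamma\mathbb 1/d$.

**Step 1: A coarse estimate.** Measure $M^0$ for $\lceil\gamma T\rceil$ rounds. On outcome $(a,\pm)$, record $\mathbb 1/d\pm nP_a$, and let $\sigma$ be the average of these records. This estimate is unbiased. Writing $\rho'=\sigma_h$, we have $\mathbb E|h|^2\le n^2/(\gamma T)$.

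With probability at least $1-\gamma^2$, therefore, $|h|\le A^2/\sqrt T$, which also gives $\sigma\succeq(\gamma/d)\mathbb 1$. Condition on such a $\sigma$.

**Step 2: Local estimation.** Mix a nearly optimal POVM at $\sigma$ with $M^0$, giving $M^0$ weight $\gamma$. The resulting Fisher matrix $I$ satisfies
$$I\succeq A^{-2}\mathbb 1,\qquad q(WI^{-1}W^\top)\le(1+2\gamma)Q.$$
Use this POVM for $T$ rounds, and set $\hat h=I^{-1}\frac1T\sum_ts_t$.

By (6.3), the vectors $I^{-1/2}s_t$ have length at most $A^2$. Their mean is within $A^8/T$ of $I^{1/2}h$, and their covariance is within $A^{O(1)}/\sqrt T$ of $\mathbb 1$.

Bentkus's theorem [27] applies to a normalized sum of $T$ i.i.d. centered vectors $X\in\mathbb R^n$ with identity covariance. It bounds the error of the Gaussian approximation on any convex set by $Cn^{1/4}\,\mathbb E|X|^3/\sqrt T$. The shifts in mean and covariance above change the approximating Gaussian by $A^{O(1)}/\sqrt T$ in total variation. So on convex sets, the law of $\sqrt T\,I^{1/2}(\hat h-h)$ is within $O(\gamma^2)$ of the standard Gaussian.

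By (6.2), with overall probability at least $0.99+\kappa\gamma-O(\gamma^2)\ge0.99$,
$$\|W(\hat h-h)\|\le(1+\gamma)(1+2\gamma)Q/\sqrt T\le(1-2\gamma)\epsilon.$$
Output $(\theta(\sigma)+W\hat h)/(1-2\gamma)$. The protocol uses $c(T+\lceil\gamma T\rceil)=(1+O(\gamma))\,\Gamma^{(c)}/\epsilon^2$ copies. ∎

## 10 Example: Fidelities with nearly orthogonal states

This example shows that the second term of (2.1) cannot be dropped.

**Theorem 10.1.** Let $\epsilon\le1/16$ and $m\ge2$. Let $\psi_1,\dots,\psi_m\in\mathbb C^d$ be unit vectors with $|\langle\psi_i|\psi_j\rangle|\le\mu:=\epsilon^2/40$ for $i\ne j$. For $c\ge d^2$, estimating all fidelities $\langle\psi_i|\rho|\psi_i\rangle$ to additive error $\epsilon$ has sample complexity
$$\tilde\Theta\Big(\frac1{\epsilon^2}+\frac{\ln m}{\epsilon}\Big),$$
where $\tilde\Theta$ hides only powers of $\ell$. The ellipsoid term of (2.1) is $\Theta(\epsilon^{-2})$.

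Random sign vectors give such a family with $d=O(\epsilon^{-4}\ln m)$. In that case $\ell=O(\ln(\epsilon^{-1}\ln m))$.

*Proof.* Removing the traces of the observables only translates $K$, so we work with $f_i=\langle\psi_i|\sigma|\psi_i\rangle$ and the $\infty$-norm.

Any set of at most $1/\mu$ of the vectors has a Gram matrix of norm at most $2$, so the corresponding $f_i$ sum to at most $2$. It follows that for $t\ge4\mu$, fewer than $2/t$ of the $f_i$ exceed $t$, and those sum to at most $2$.

Let $\epsilon/3\le\eta\le1$; for larger $\eta$ both entropies vanish. Replace each $f_i\le\eta$ by zero, and round the others down to multiples of $\eta$. The integer multipliers sum to at most $2/\eta$, so
$$H(K,\eta)\le(2/\eta)\ln(m+1).$$
The ellipsoid $\mathcal E_\sigma$ lies in the box $\prod_i[-\sqrt{f_i},\sqrt{f_i}]$, and $\eta^2\ge4\mu$. Hence
$$H(\mathcal E_\sigma,\eta)\le\sum_{f_i>\eta^2}\ln\lceil\sqrt{f_i}/\eta\rceil\le\sum_{f_i>\eta^2}f_i/\eta^2\le2/\eta^2.$$

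In the other direction, the states $\psi_i$ give points of $K$ more than $1/2$ apart, so $H(K,1/4)\ge\ln m$. A state with $f_1=1/2$ has $H(\mathcal E_\sigma,1/4)\ge\ln2$.

Both $\Lambda(4\epsilon)$ and $\Lambda(\epsilon/3)$ are therefore $\Theta(\epsilon^{-2}+\epsilon^{-1}\ln m)$, and Theorem 2.1 applies. ∎

## References

[1] Senrui Chen, W. Gong, S. Zhou. Instance-optimal high-precision shadow tomography with few-copy measurements: A metrological approach. arXiv:2602.04952.

[2] S. Aaronson. Shadow tomography of quantum states. STOC 2018.

[3] H. Kwon, S. H. Lie, L. Jiang. Universal sample complexity bounds in quantum learning theory via Fisher information matrix. arXiv:2602.21510.

[4] Sitan Chen, W. Gong, Q. Ye. Optimal tradeoffs for estimating Pauli observables. FOCS 2024.

[5] C. Bădescu, R. O'Donnell. Improved quantum data analysis. STOC 2021.

[6] Sitan Chen, R. O'Donnell, A. Pelecanos, J. Wright. Online shadow tomography matching the classical bounds. arXiv:2607.29686.

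[7] F. G. Jeronimo, Q. Huang, L. Liu. Dimension-free polylogarithmic quantum shadow tomography. arXiv:2608.06345.

[8] S. Grewal, A. Pelecanos, J. Spilecki, E. Tang, J. Wright. Pretty good shadow tomography. arXiv:2610.06781.

[9] D. Li. The one and the many: Polynomial-time shadow tomography. arXiv:2612.32995.

[10] A. Pelecanos, J. Spilecki, E. Tang, J. Wright. Mixed state tomography reduces to pure state tomography. arXiv:2511.15806.

[11] E. Tang, J. Wright, M. Zhandry. Conjugate queries can help. arXiv:2510.07622.

[12] D. Grier, H. Pashayan, L. Schaeffer. Sample-optimal classical shadows for pure states. Quantum 8, 2024.

[13] Sitan Chen, J. Li, A. Liu. An optimal tradeoff between entanglement and copy complexity for state tomography. STOC 2024.

[14] U. Keskin, J. Luo, M. Majid, M. Radzihovsky. Tight lower bounds for state tomography with limited entanglement. arXiv:2609.05718.

[15] L. Birgé. Approximation dans les espaces métriques et théorie de l'estimation. Z. Wahrsch. Verw. Gebiete 65, 1983.

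[16] Y. Yang, A. Barron. Information-theoretic determination of minimax rates of convergence. Ann. Statist. 27, 1999.

[17] F. McSherry, K. Talwar. Mechanism design via differential privacy. FOCS 2007.

[18] F. Brandão, A. Harrow. Quantum de Finetti theorems under local measurements with applications. STOC 2013.

[19] A. Harrow, A. Winter. How many copies are needed for state discrimination? IEEE Trans. Inf. Theory 58, 2012.

[20] A. van der Vaart. *Asymptotic Statistics*. Cambridge University Press, 1998.

[21] R. Gill, S. Massar. State estimation for large ensembles. Phys. Rev. A 61, 2000.

[22] M. Nussbaum, A. Szkoła. The Chernoff lower bound for symmetric quantum hypothesis testing. Ann. Statist. 37, 2009.

[23] S. Flammia, R. O'Donnell. Quantum chi-squared tomography and mutual information testing. Quantum 8, 2024.

[24] R. Latała, K. Oleszkiewicz. Gaussian measures of dilatations of convex symmetric sets. Ann. Probab. 27, 1999.

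[25] S. Artstein, V. Milman, S. Szarek. Duality of metric entropy. Ann. of Math. 159, 2004.

[26] M. Ledoux, M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

[27] V. Bentkus. On the dependence of the Berry–Esseen bound on dimension. J. Statist. Plann. Inference 113, 2003.
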